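\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\F}{\mathcal F}
\begin{document}
\title{Cumulant bounds and sharp moderate deviations\\ for Gaussian neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Gaussian fully connected neural network at finitely many inputs, and assume that the infinite width kernel of its first hidden layer is invertible. Let $\xi$ be the sum of the reciprocals of the hidden widths. We prove that the cumulant of order $2k$ of the normalized output is at most $(2k)!\,(C\xi)^{k-1}$ in absolute value, for $2\le k\le c/\xi$. At bounded depth this holds for every non-constant measurable activation of at most linear growth. For critically initialized networks of tanh type or ReLU type it holds with constants \emph{independent of the depth}. In the same settings we bound the remainders of the expansion in powers of $\xi$, and we obtain exact tail asymptotics up to $c/\sqrt\xi$ standard deviations. For the two critical classes, with one input and equal widths, we compute the large depth limit of the leading coefficient of every cumulant, which shows that the bound is sharp up to the value of $C$.
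\end{abstract}

\section{Introduction}

A very wide neural network with random parameters behaves like a Gaussian process. This limit is tractable, but it misses the dependence between neurons, the adaptation of the hidden features to data, and the growth of fluctuations with the depth. These effects are encoded in the higher cumulants of the output. The effective theory of deep networks developed in \cite{Yaida,RYH} is built on these cumulants, and its main prediction is that they are governed by the ratio between depth and width.

We work with fully connected networks. Given $L\ge1$, positive integers $n_0,\dots,n_{L+1}$ and an activation function $\sigma:\R\to\R$, we set, for $x\in\R^{n_0}$,
\[
Z_i^{(1)}(x)=b_i^{(1)}+\sum_{j=1}^{n_0}W^{(1)}_{ij}x_j,\qquad
Z_i^{(\ell+1)}(x)=b_i^{(\ell+1)}+\sum_{j=1}^{n_\ell}W_{ij}^{(\ell+1)}\sigma(Z_j^{(\ell)}(x))\quad(1\le\ell\le L),
\]
where $Z^{(\ell)}$ has $n_\ell$ components. The parameters are independent centered Gaussian variables. The biases have variance $C_b\ge0$, and $W^{(\ell+1)}_{ij}$ has variance $C_W/n_\ell$ with $C_W>0$. The \emph{effective depth} is
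\[
\xi:=\frac1{n_1}+\dots+\frac1{n_L}.
\]
It equals $L/n$ when all hidden layers have width $n$.

The Gaussian limit at fixed depth goes back to \cite{Neal}; see \cite{Hanin1} for deep networks and \cite{FHMNP,Trevisan} for rates of convergence. Edgeworth-type corrections are studied in \cite{Celli,NO}. Macci, Pacchiarotti and Torrisi \cite{MPT} proved large and moderate deviation principles at fixed depth, and their large deviation principle was extended in \cite{Vogel,ABH,MPPTT}. These principles describe tails on the logarithmic scale. When the depth grows with the width, much is known for ReLU networks at one input, where the output is a product of independent factors \cite{HN,ZP}, and for activations which become linear as the width grows \cite{LNR}.

The work closest to ours is Hanin's \cite{Hanin2}. It shows that the cumulant of order $2k$ is $O(n^{1-k})$, with an unspecified constant depending on $k$ and $L$. Two questions remain.

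The first is the dependence on $k$. It is pointed out in \cite{MPT} that this is the missing ingredient for applying the theory of Saulis and Statulevi\v cius \cite{SS,DJS} to neural networks, and the problem is left open there.

The second is the dependence on $L$. For critically initialized networks, \cite{Hanin2} analyzes the leading terms of the cumulants of order $4$, $6$ and $8$. It conjectures that the normalized cumulant of order $2k$ is a universal positive multiple of $\xi^{k-1}$ up to an error $O(\xi^k)$, and that the output has a limit law when $L/n$ converges.

We treat both questions together. We fix finitely many inputs, subject to a non-degeneracy assumption, and consider three settings (Condition \ref{cond}): bounded depth with a general activation of at most linear growth, critical networks of tanh type, and critical networks of ReLU type. In the last two settings no constant in our estimates depends on the depth. Our results for the normalized output are the following.
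\begin{itemize}
\item The bound $|\kappa_{2k}|\le(2k)!\,(C\xi)^{k-1}$ for $2\le k\le c/\xi$, together with remainder estimates for the expansion of $\kappa_{2k}$ in powers of $\xi$ (Theorem \ref{th:cum}). For critical tanh networks with equal widths the bound holds for all $k\ge2$, $n$ and $L$.
\item A Cram\'er-type formula for the probability of exceeding $x$, with relative error $O(\xi(1+x))$, for small $\xi$ and $0\le x\le c/\sqrt\xi$ (Theorem \ref{th:tail}). This range contains all moderate deviations and an initial part of the large deviation scale.
\item The predictions of \cite{Hanin2} for the two critical classes, with one input and equal widths (Theorem \ref{th:const}). The leading coefficient depends on $L$ and converges as $L\to\infty$. For tanh type networks and fixed $k$ we find
\[
\kappa_{2k}\sim\big((k-1)!\big)^2\,(2L/n)^{k-1}\qquad(L\to\infty,\ L/n\to0).
\]
\end{itemize}

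The main step is to prove that the moment generating function of the conditional variance of the output, restricted to a very likely event, has no zeros in a complex disc of radius $c/\xi$. An induction on the layers that loses a constant factor at each step cannot give this. We regard the last kernel as a holomorphic function of the noises of all layers on an $\ell^1$ ball. This allows us to dominate its formal cumulant expansion by a single scalar equation, in which each layer occupies a time interval of length $1/(\xi n_\ell)$. The expansion need not converge, but its truncation at order $c/\xi$ is exponentially accurate.

Several ingredients are classical. We use Cauchy's method of majorants and the optimal truncation of asymptotic series. The idea of dominating a connected expansion by a Hamilton--Jacobi equation is due to Brydges and Kennedy \cite{BK}. For the passage from zero-free regions to tail estimates see \cite{SS,FMN}.

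Section \ref{sec:main} contains the statements and some remarks. Theorems \ref{th:cum} and \ref{th:tail} are proved in Section \ref{sec:proofs}. Section \ref{sec:one} deals with a single input and proves Theorem \ref{th:const}.

\section{Main results: statements and remarks}\label{sec:main}

Fix inputs $\{x_\alpha\}_{\alpha\in A}$, with $A$ finite. Let $\mathbf 1$ be the $A\times A$ matrix of ones, and let $\sigma$ act on vectors componentwise. The infinite width kernels are
\[
K_{0,\alpha\beta}=C_b+\frac{C_W}{n_0}\,x_\alpha\cdot x_\beta,\qquad
K_\ell=C_b\mathbf 1+C_W\E[\sigma(h)\sigma(h)^{\top}],\quad h\sim\mathcal N(0,K_{\ell-1}).
\]

\begin{condition}\label{cond}
The matrix $K_1$ is invertible, and one of the following holds.
\begin{itemize}
\item[(A)] \emph{Bounded depth.} $L\le L_0$, and $\sigma$ is measurable, not a.e.\ constant, with $\sup_t|\sigma(t)|/(1+|t|)<\infty$.
\item[(B)] \emph{Critical, tanh type.} $C_b=0$ and $C_W=1$. The function $\sigma$ is continuous, odd and bounded, $|\sigma(t)|<|t|$ for $t\ne0$, and $\sigma(t)=t-at^3+O(|t|^5)$ as $t\to0$, with $a>0$.
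\item[(C)] \emph{Critical, ReLU type.} $\sigma(t)=a_+\max\{t,0\}+a_-\min\{t,0\}$ with $a_+\ne a_-$, $C_b=0$ and $C_W=2/(a_+^2+a_-^2)$.
\end{itemize}
\end{condition}

Class (B) contains $\tanh$, $\sin$ and $\arctan$. The matrix $K_0$ may be singular, so the number of inputs may exceed $n_0$.

We write $c,C$ for positive constants which may change from line to line. They depend on $\sigma$, $C_b$, $C_W$, the inputs, and on $L_0$ in case (A). They never depend on $L$, on $n_1,\dots,n_{L+1}$, or on the order of a cumulant. The same convention applies to $O(\cdot)$.

Put $\tau_\ell=1/(\xi n_\ell)$, so that $\tau=(\tau_1,\dots,\tau_L)$ is a probability vector determined by the ratios of the widths. For $\theta\in\R^{A\times n_{L+1}}$, with Euclidean norm $\|\theta\|$, set
\[
Z_\theta=\sum_{\alpha,i}\theta_{\alpha i}\frac{Z_i^{(L+1)}(x_\alpha)}{\sqrt{K_{L,\alpha\alpha}}},\qquad
v_\theta=\sum_{\alpha,\beta,i}\theta_{\alpha i}\theta_{\beta i}\frac{K_{L,\alpha\beta}}{\sqrt{K_{L,\alpha\alpha}K_{L,\beta\beta}}}.
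\]
Thus $v_\theta$ is the variance of $Z_\theta$ at infinite width. We denote the $j$th cumulant by $\kappa_j$. The odd cumulants of $Z_\theta$ vanish by symmetry.

\begin{theorem}[Cumulants]\label{th:cum}
Assume Condition \ref{cond} and let $\|\theta\|\le1$. There are real numbers $c_{k,j}$, which depend on the hidden widths only through $\tau$, such that
\begin{equation}\label{eq:expansion}
\Big|\kappa_{2k}(Z_\theta)-\sum_{j=0}^{g-1}c_{k,j}\,\xi^{k-1+j}\Big|\le(2k)!\,g!\,C^{k+g}\,\xi^{k-1+g}
\end{equation}
for all integers $k\ge1$ and $g\ge0$ with $k+g\le c/\xi$. In particular,
\begin{equation}\label{eq:cum}
|\kappa_{2k}(Z_\theta)|\le(2k)!\,(C\xi)^{k-1}
\end{equation}
for $2\le k\le c/\xi$. The bound \eqref{eq:cum} holds for every $k\ge2$ and every $\xi$ in case (A) if $\sigma$ is bounded, and in case (B) if $n_1=\dots=n_L$.
\end{theorem}

In what follows $\zeta$ is a standard Normal variable and $\Phi$ is its distribution function.

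\begin{theorem}[Sharp deviations]\label{th:tail}
Assume Condition \ref{cond} and let $v_\theta=1$; here the constants also depend on an upper bound for $\|\theta\|$. There are even holomorphic functions $Q,R$ on $\{|\omega|<2c\}$, which depend on the hidden widths only through $\tau$, such that $|Q(\omega)|\le C|\omega|^4$, $|R(\omega)|\le C|\omega|^2$, and
\begin{equation}\label{eq:tail}
\frac{P(Z_\theta>x)}{1-\Phi(x)}=\exp\Big(\frac{Q(x\sqrt\xi)}{\xi}+R(x\sqrt\xi)\Big)\Big(1+O\big(\xi(1+x)\big)\Big)
\end{equation}
for $\xi\le c$ and $0\le x\le c/\sqrt\xi$.
\end{theorem}

\begin{theorem}[Leading coefficients]\label{th:const}
Assume (B) or (C), with a single nonzero input $x_\alpha$ and $n_1=\dots=n_L=n$. Let $\widehat Z=Z_1^{(L+1)}(x_\alpha)/\sqrt{K_{L,\alpha\alpha}}$, and let $c_k(L)$ be its coefficient $c_{k,0}$. Thus
\[
|\kappa_{2k}(\widehat Z)-c_k(L)(L/n)^{k-1}|\le(2k)!\,C^{k+1}(L/n)^k\qquad(k+1\le cn/L).
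\]
Put $b_\sigma=\mathrm{Var}(C_W\sigma(\zeta)^2)$, which equals $5$ for ReLU. For every $k\ge1$,
\[
\lim_{L\to\infty}c_k(L)=\begin{cases}2^{k-1}\big((k-1)!\big)^2&\text{in case (B)},\\ (2k-1)!!\;k^{k-2}\,b_\sigma^{k-1}&\text{in case (C)}.\end{cases}
\]
Moreover, if $n\to\infty$ and $L/n\to t\in(0,\infty)$, then $\widehat Z$ converges in law to $\sqrt{\mathcal V_t}\,\zeta$. Here, for a standard Brownian motion $\mathcal B$ independent of $\zeta$,
\[
\mathcal V_t=t\Big(\int_0^te^{\sqrt2\,\mathcal B_s+s}\,ds\Big)^{-1}\ \text{in case (B)},\qquad
\mathcal V_t=e^{\sqrt{b_\sigma}\,\mathcal B_t-b_\sigma t/2}\ \text{in case (C)}.
\]
\end{theorem}

The log-normal limit for ReLU is known, see \cite{HN}. We add a few comments.

\begin{remark}
By polarization, \eqref{eq:cum} also bounds the joint cumulant of any $2k$ normalized outputs, at the price of a factor $e^{2k}$. Both limits in Theorem \ref{th:const} are at least $(2k)!\,c^k$, so neither the factorial nor the power of $\xi$ in \eqref{eq:cum} can be improved. Some restriction on $k$ is needed for unbounded activations: for ReLU and $L\ge2$ the output has no exponential moments \cite{ZP}.
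\end{remark}

\begin{remark}
Take $g=\lfloor c'/\xi\rfloor$ in \eqref{eq:expansion}, with $c'$ small. The remainder is then at most $(2k)!\,C^k\xi^{k-1}e^{-g}$. In cases (B) and (C) with equal widths, the perturbative series therefore determines the cumulants up to an error which is exponentially small in $n/L$.
\end{remark}

\begin{remark}
Theorem \ref{th:tail} gives $\sup_x|P(Z_\theta\le x)-\Phi(x)|\le C\xi$. If $\xi\to0$, the ratio in \eqref{eq:tail} tends to $1$ for $x=o(\xi^{-1/4})$, and $\log P(Z_\theta>x)\sim-x^2/2$ for $1\ll x\ll\xi^{-1/2}$. The latter is the moderate deviation estimate of \cite{MPT} for $Z_\theta$, which in cases (B) and (C) now holds for all $L=o(n)$. For fixed $L$ and $\tau$, and $0<\omega\le c$, we also get the exact large deviation asymptotics
\[
P(Z_\theta>\omega/\sqrt\xi)\sim\frac{\sqrt\xi\,e^{R(\omega)}}{\omega\sqrt{2\pi}}\,e^{-(\omega^2/2-Q(\omega))/\xi}\qquad(\xi\to0).
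\]
\end{remark}

\begin{remark}
We make no claim for large $\omega$, for a growing number of inputs, or, uniformly in the depth, for critical networks with $C_b>0$.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

We first prove a general result on chains with small noise. We then represent the network as such a chain and deduce the two theorems.

\subsection{Preliminaries on chains with small analytic noise}

Let $|\cdot|$ be the maximum norm on $\mathbb C^d$ and $\D_r=\{y\in\mathbb C^d:|y|<r\}$. For a multi-index $\nu$, $|\nu|$ is the sum of its entries. The maps $\Lambda_\ell$, $S_\ell$ and $f$ below are real at real points.

Fix $r\in(0,1]$ and $B\ge1$. Let $X_0=0$, and let $X_\ell,w_\ell$ $(1\le\ell\le L)$ be $\R^d$-valued random vectors adapted to a filtration $(\F_\ell)$. We assume the following.
\begin{itemize}
\item[(H1)] There are holomorphic functions $\Lambda_\ell(\eta;y)$ on $\D_r\times\D_r$, bounded by $B$, with $\Lambda_\ell(0;y)=0$ and $\nabla_\eta\Lambda_\ell(0;y)=0$. On $\{|X_{\ell-1}|<r\}$, for real $\eta\in\D_r$,
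\[
\E[e^{n_\ell\,\eta\cdot w_\ell}\mid\F_{\ell-1}]=e^{n_\ell\Lambda_\ell(\eta;X_{\ell-1})}.
\]
\item[(H2)] There are holomorphic maps $S_\ell:\D_r\times\D_r\to\mathbb C^d$, bounded by $B$, with $S_\ell(0,0)=0$. On $\{|X_{\ell-1}|<r,\ |w_\ell|<r\}$ we have $X_\ell=S_\ell(X_{\ell-1},w_\ell)$.
\item[(H3)] Put $T_\ell=S_\ell(\cdot,0)$. For $0\le\ell\le j\le L$, the composition $T_{\ell,j}=T_j\circ\dots\circ T_{\ell+1}$ (the identity if $j=\ell$) is defined on $\D_{r/B}$, and $|T_{\ell,j}(y)|\le B|y|$ there.
\end{itemize}
Hypothesis (H3) says that the noiseless trajectory is stable under complex perturbations. In this subsection all constants depend only on $d$, $r$ and $B$.

\begin{proposition}\label{prop}
Assume (H1)--(H3) and $\xi\le c$. There is an event $E\subset\{|X_L|<r\}$, with $P(E^c)\le e^{-c/\xi}$, which has the following property. Let $f$ be holomorphic on $\D_r$, with $f(0)=0$ and $|f|\le1$. Then $\lambda\mapsto\E[e^{\lambda f(X_L)};E]$ has a holomorphic logarithm $\Psi$ on $\{|\lambda|<c/\xi\}$, and
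\begin{equation}\label{eq:genus}
\Big|\Psi(\lambda)-\sum_{j=0}^{g-1}\xi^{j-1}\Gamma_j(\xi\lambda)\Big|\le C^{g+1}g!\,\xi^{g-1}\qquad(0\le g\le c/\xi).
\end{equation}
The functions $\Gamma_j$ are holomorphic on $\{|z|<c\}$, real on the real axis, and determined by $f$, $(\Lambda_\ell)$, $(S_\ell)$ and $\tau$. They satisfy $|\Gamma_j|\le C^{j+1}j!$, $\Gamma_j(0)=0$ and $\Gamma_0'(0)=0$.
\end{proposition}

We record two consequences of the hypotheses. The Schwarz lemma gives $|\Lambda_\ell(\eta;y)|\le C|\eta|^2$. Hence, on $\{|X_{\ell-1}|<r\}$,
\begin{equation}\label{eq:noise}
\E[e^{t|w_\ell|}\mid\F_{\ell-1}]\le2d\,e^{Ct^2/n_\ell}\quad(0\le t<rn_\ell),\qquad
\E[|w_\ell|^{2q}\mid\F_{\ell-1}]\le(Cq/n_\ell)^q\quad(1\le q\le n_\ell).
\end{equation}
The second bound follows from the first with $t=r\sqrt{qn_\ell}/2$. Moreover, by Cauchy's estimates, $S_\ell$ is $C$-Lipschitz on $\D_{r/2}\times\D_{r/2}$ and $T_{\ell,j}$ is $C$-Lipschitz on $\D_{r_1}$, where $r_1=r/(2B)$.

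Next we define formal transition operators. Write $\Lambda_\ell(\eta;y)=\sum_{|\nu|\ge2}\Lambda_{\ell,\nu}(y)\eta^\nu$ and let $\varepsilon$ be an indeterminate. For a holomorphic germ $\phi$ at $0$, set
\[
\mathcal A_\ell=\sum_{|\nu|\ge2}(\tau_\ell\varepsilon)^{|\nu|-1}\Lambda_{\ell,\nu}(y)\,\partial_w^\nu,\qquad
\mathcal P_\ell\phi(y)=e^{\mathcal A_\ell}\big[\phi(S_\ell(y,w))\big]\Big|_{w=0}=\sum_{i\ge0}(\tau_\ell\varepsilon)^i\,\mathcal P_{\ell,i}\phi(y).
\]
The operator $\mathcal P_{\ell,i}$ involves derivatives of order at most $2i$. Define formal series in $\varepsilon$ by
\[
F_\ell=\mathcal P_{\ell+1}\cdots\mathcal P_L\,e^{\lambda f}=\sum_{p\ge0}\varepsilon^pF_{\ell,p},\qquad
\log F_\ell=\sum_{p\ge0}\varepsilon^pu_{\ell,p},\qquad u_{\ell,0}=\lambda f\circ T_{\ell,L}.
\]
The next lemma is the core of the paper.

\begin{lemma}\label{lem:major}
The germ $u_{\ell,p}$ is a polynomial in $\lambda$ of degree at most $p+1$, without constant term. There are $r_2>0$ and $C_0\ge1$ such that, for all integers $M\ge1$ and $0\le p\le M$, and all $|\lambda|\le M$, it extends holomorphically to $\D_{r_2}$ and satisfies $|u_{\ell,p}|\le(C_0M)^{p+1}$ there.
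\end{lemma}

\begin{proof}
\emph{Step 1: all the noises at once.} Fix $\ell$ and treat $y,w_{\ell+1},\dots,w_L$ as complex variables. Put $y_\ell=y$ and $y_j=S_j(y_{j-1},w_j)$. Then
\[
y_j=T_{\ell,j}(y)+\sum_{i=\ell+1}^j\big[T_{i,j}(S_i(y_{i-1},w_i))-T_{i,j}(S_i(y_{i-1},0))\big].
\]
By the Lipschitz bounds and induction on $j$, there is $r_0\in(0,1)$ such that $|y_j|\le C(|y|+\sum_i|w_i|)<r_1$ whenever $|y|+\sum_i|w_i|<r_0$.

Let $(z_i)$ be the list of all scalar coordinates of $y,w_{\ell+1},\dots,w_L$. Suppose that $\phi$ is holomorphic and bounded by $1$ on $\{\sum|z_i|<r_0\}$. Cauchy's estimate with radii $r_0\nu_i/|\nu|$ gives
\[
|\partial^\nu\phi(0)|\le(|\nu|/r_0)^{|\nu|}\le|\nu|!\,(e/r_0)^{|\nu|},
\]
whatever the number of variables.

For a series $U(\varepsilon,t)$ with nonnegative coefficients, write $u\ll U$ if every coefficient of $u(\varepsilon,z)$ is bounded in modulus by the corresponding coefficient of $U(\varepsilon,\sum_iz_i)$. This relation is preserved by sums and products, and it implies $\partial_{z_i}u\ll\partial_tU$. We use the same symbol for coefficientwise comparison of two series in $(\varepsilon,t)$. Put $t_0=r_0/(4e)$ and $H(t)=(1-t/(4t_0))^{-1}$. We have shown that
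\[
f(y_L)\ll H,\qquad\Lambda_{j,\nu}(y_{j-1})\ll Br^{-|\nu|}H.
\]

\emph{Step 2: a scalar equation.} Let $\mathcal A_j$ act on $w_j$, with its coefficients evaluated at $y_{j-1}$. Since $\mathcal A_i$ does not differentiate in $w_j$ for $i<j$, all evaluations at zero can be postponed, and
\[
F_\ell(y)=e^{\mathcal A_{\ell+1}}\cdots e^{\mathcal A_L}e^{\lambda f(y_L)}\big|_{w=0}.
\]
We realize $e^{\mathcal A_j}$ as the flow of $\mathcal A_j/\tau_j$ during a time $\tau_j$. The total time is at most $1$. During the $j$th flow the logarithm $u$ of the evolving series satisfies
\begin{equation}\label{eq:flow}
\partial_su=\sum_{|\nu|\ge2}\tau_j^{|\nu|-2}\varepsilon^{|\nu|-1}\Lambda_{j,\nu}(y_{j-1})\,e^{-u}\partial_{w_j}^\nu e^u.
\end{equation}
Here $e^{-u}\partial^\nu e^u$ is a polynomial in the derivatives of $u$ with nonnegative coefficients, of degree at most $|\nu|$ and without constant term. The coefficient of $\varepsilon^p$ on the right of \eqref{eq:flow} involves only lower coefficients of $u$. The assertion on the dependence on $\lambda$ follows by induction on $p$.

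The same induction shows that $u(s)\ll U(s)$, where $U$ is the formal solution of
\begin{equation}\label{eq:scalar}
\partial_sU=H\sum_{q\ge2}\varepsilon^{q-1}B_1^q\,P_q[U],\qquad U(0)=|\lambda|H.
\end{equation}
Here $B_1=Bd/r$ and $P_q[U]=e^{-U}\partial_t^qe^U$. The coefficients of $U$ are nondecreasing in $s$, so $\log F_\ell\ll U(1)$. Equation \eqref{eq:scalar} involves neither $L$ nor $\tau$.

\emph{Step 3: truncation.} Give the monomial $\varepsilon^pt^j$ the weight $2p+j$. Fix an integer $D\ge\max\{1,|\lambda|\}$, and let $\bar U$ be the part of $U$ of weight at most $D$. In the $q$th term of \eqref{eq:scalar}, the power of $\varepsilon$ adds weight $2q-2$ and the derivatives remove weight $q\le2q-2$. Hence the terms of weight at most $D$ on the right depend only on $\bar U$, and
\[
\partial_s\bar U\ll H\sum_{q=2}^D\varepsilon^{q-1}B_1^q\bar P_q,
\]
where $\bar P_q$ is the part of $P_q[\bar U]$ of degree at most $D-q$ in $t$. With primes denoting $\partial_t$, we have $\bar P_1=\bar U'$ and $\bar P_{q+1}\ll\bar P_q'+\bar U'\bar P_q$.

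We now evaluate at $t\in[t_0,2t_0]$ and $\varepsilon=\gamma/D$, with $\gamma>0$ small. There $H\le2$ and $H'\le1/t_0$. Every polynomial $P$ of degree at most $D$ with nonnegative coefficients satisfies $P'\le(D/t_0)P$ there. With $\mu=D/t_0+\bar U'$, induction on $q$ gives
\[
\bar P_q\le\mu^q,\qquad\bar P_q'\le q\mu^{q-1}\bar U''.
\]
Let $3\gamma B_1/t_0\le1/2$. At every point where $\bar U'\le2D/t_0$ we can sum over $q$, and we find
\[
\partial_s\bar U\le C_1\gamma D,\qquad\partial_s\bar U'\le C_1\gamma\,(D+\bar U''),
\]
with $C_1$ independent of $\gamma$ and $D$.

Require also $C_1\gamma\le t_0/2$, and follow the line $t(s)=2t_0-C_1\gamma s$ for $0\le s\le1$. As long as $\bar U'\le2D/t_0$, both $\bar U$ and $\bar U'$ grow at rate at most $D/2$ along this line. Initially $\bar U\le2D$ and $\bar U'\le D/t_0$. By continuity the constraint holds up to $s=1$, and therefore $\bar U\le3D$ at $s=1$, $t=t_0$.

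It follows that the coefficient of $\varepsilon^pt^j$ in $U(1)$ is at most $3D(D/\gamma)^pt_0^{-j}$ whenever $2p+j\le D$. Take $D=2M+j$ and note that $(2M+j)^{p+1}\le(2M)^{p+1}e^j$. Summing over $j$ proves the lemma with $r_2=t_0/(2ed)$.
\end{proof}

Fix $r_3>0$ so small that $3Br_3<r_1$ and every $S_\ell$ maps $\D_{3r_3}\times\D_{3r_3}$ into $\D_{\min\{r_1,r_2\}}$. Put
\[
E_\ell=\{|w_j|\le r_3\text{ and }|X_j|\le r_3\text{ for all }1\le j\le\ell\},\qquad E=E_L.
\]
We now compare the formal operators with the true transitions.

\begin{lemma}\label{lem:step}
Let $\phi$ be holomorphic and bounded by $1$ on $\D_{r_2}$, and let $1\le q\le rn_\ell/4$. On $E_{\ell-1}$,
\[
\Big|\E[\phi(X_\ell)1_{\{|w_\ell|\le r_3\}}\mid\F_{\ell-1}]-\sum_{i<q}n_\ell^{-i}\,\mathcal P_{\ell,i}\phi(X_{\ell-1})\Big|\le(Cq/n_\ell)^q.
\]
\end{lemma}

\begin{proof}
Let $y=X_{\ell-1}$, and let $\pi$ be the Taylor polynomial of degree $2q-1$ of $w\mapsto\phi(S_\ell(y,w))$. The homogeneous term of degree $j$ of this function is bounded by $(|w|/(2r_3))^j$. Therefore, for all $w\in\R^d$,
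\[
|\phi(S_\ell(y,w))1_{\{|w|\le r_3\}}-\pi(w)|\le(C|w|)^{2q}.
\]
By \eqref{eq:noise} it is enough to consider the conditional mean of $\pi(w_\ell)$. By (H1) it equals $\Pi(1/n_\ell)$, where
\[
\Pi(z)=\pi(\partial_\eta)\exp\big(\Lambda_\ell(z\eta;y)/z\big)\big|_{\eta=0}.
\]
This is a polynomial in $z$, and its coefficients of order $i<q$ are $\mathcal P_{\ell,i}\phi(y)$. If $|z|=r/(2q)$ and $|\eta|\le q$, the exponent is bounded by $2Bq/r$. Cauchy's estimate in $\eta$ thus gives $|\Pi(z)|\le C^q$ on that circle. Cauchy's estimate in $z$ then bounds the terms of order at least $q$ of $\Pi(1/n_\ell)$ by $(Cq/n_\ell)^q$ in total.
\end{proof}

A union bound over the layers would put a factor $L$ in front of the next estimate. We avoid it by chaining.

\begin{lemma}\label{lem:exit}
If $\xi\le c$, then $P(E^c)\le e^{-c/\xi}$.
\end{lemma}

\begin{proof}
By \eqref{eq:noise}, the event $E_{\ell-1}\cap\{|w_\ell|>r_3\}$ has probability at most $2d\,e^{-cn_\ell}\le2d\,\tau_\ell e^{-c/\xi}$. So the union of these events has probability at most $2d\,e^{-c/\xi}$.

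For an integer interval $I=(j',j]$, let $\Delta_I=\sum_{\ell\in I}\Delta_{\ell,j}$, where
\[
\Delta_{\ell,j}=1_{E_{\ell-1}\cap\{|w_\ell|\le r_3\}}\big[T_{\ell,j}(S_\ell(X_{\ell-1},w_\ell))-T_{\ell,j}(S_\ell(X_{\ell-1},0))\big].
\]
On $E_{j-1}\cap\{|w_j|\le r_3\}$ the sum telescopes to $X_j-T_{j',j}(X_{j'})$. Given $\F_{\ell-1}$, the vector $\Delta_{\ell,j}$ is bounded by $C|w_\ell|$ and differs from a linear function of $w_\ell$ by $O(|w_\ell|^2)$. Its conditional mean is thus $O(1/n_\ell)$. Now use $e^z\le1+z+z^2e^{|z|}$, the Cauchy--Schwarz inequality and \eqref{eq:noise}. Each coordinate $\Delta$ of $\Delta_{\ell,j}$ satisfies
\begin{equation}\label{eq:incr}
\E[e^{\pm t\Delta}\mid\F_{\ell-1}]\le e^{Ct^2/n_\ell}\qquad(1\le t\le cn_\ell).
\end{equation}

Call $\sum_{\ell\in I}\tau_\ell$ the mass of $I$, and call $(0,L]$ the block of generation $0$. Split it into a left interval, a median point and a right interval, where each of the two intervals has at most half the mass and may be empty. Repeat this on the two intervals. Generation $i$ has at most $2^{i+1}$ blocks, each of mass at most $2^{1-i}$. Every interval $(0,j]$ is a union of consecutive blocks, with at most two from each generation.

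Let $\gamma\in(0,1)$. For a block $I$ of generation $i$, apply \eqref{eq:incr} with $t=c\gamma2^{3i/4}/\xi$. This is admissible for small $\xi$, because $n_\ell\ge2^{i-1}/\xi$ on $I$. We get
\[
P(|\Delta_I|>\gamma2^{-i/4})\le2d\exp(-c\gamma^22^{i/2}/\xi).
\]
For small $\xi$ the sum over all blocks is at most $Ce^{-c\gamma^2/\xi}$.

Suppose that none of the exceptional events occurs, and that $E_{j-1}$ holds. Then $|w_j|\le r_3$. Decompose $(0,j]$ into blocks $(j_{s-1},j_s]$ as above. We have
\[
X_j=\sum_s\big[T_{j_s,j}(X_{j_s})-T_{j_s,j}(T_{j_{s-1},j_s}(X_{j_{s-1}}))\big],
\]
so $|X_j|\le C\gamma\sum_i2^{-i/4}$. This is at most $r_3$ for a suitable constant $\gamma$. Hence $E_j$ holds, and by induction so does $E$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $M=\lfloor\delta/\xi\rfloor$, where $\delta$ is a small constant to be fixed, and let $|\lambda|\le M$. Put
\[
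\bar u_\ell(z,y)=\sum_{p\le M}z^pu_{\ell,p}(y),\qquad\bar F_\ell(y)=\sum_{p\le M}\xi^pF_{\ell,p}(y).
\]
By Lemma \ref{lem:major}, $|\bar u_\ell|\le2C_0M$ for $|z|\le1/(2C_0M)$ and $y\in\D_{r_2}$. For $p\le M$, the function $F_{\ell,p}$ is the $p$th Taylor coefficient of $e^{\bar u_\ell}$ in $z$. If $4C_0\delta\le1$, Cauchy's estimate gives
\[
|F_{\ell,p}|\le C^M(2C_0M)^p,\qquad|\bar F_\ell|\le C^M,\qquad|\bar F_0(0)-e^{\bar u_0(\xi,0)}|\le(C\delta)^{M+1}.
\]
Apply Lemma \ref{lem:step} to each $F_{\ell,p}$ with $q=M+1-p$, and use $F_{\ell-1}=\mathcal P_\ell F_\ell$ and $1/n_\ell=\tau_\ell\xi$. Since $q\ge1$, every error contains a factor $\tau_\ell$. We obtain
\[
\big|\E[\bar F_\ell(X_\ell);E_\ell]-\E[\bar F_{\ell-1}(X_{\ell-1});E_{\ell-1}]\big|\le\tau_\ell(C\delta)^{M+1}+C^MP(E_{\ell-1}\setminus E_\ell).
\]
We sum over $\ell$, recall that $\bar F_L=e^{\lambda f}$, and use Lemma \ref{lem:exit}:
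\[
\big|\E[e^{\lambda f(X_L)};E]-e^{\bar u_0(\xi,0)}\big|\le(C\delta)^{M+1}+C^Me^{-c/\xi}.
\]
These constants do not depend on $\delta$, and $|e^{\bar u_0(\xi,0)}|\ge e^{-2C_0M}$. If $\delta$ and then $\xi$ are small enough, the relative error is at most $e^{-M}$. So the logarithm exists, and
\[
\Psi(\lambda)=\bar u_0(\xi,0)+O(e^{-M}).
\]

It remains to rearrange $\bar u_0(\xi,0)$. Write $u_{0,p}(0)=\sum_{k=1}^{p+1}b_{p,k}\lambda^k$, where $b_{0,1}=f(0)=0$. For $p\ge1$, Lemma \ref{lem:major} with $M=p$ gives $|b_{p,k}|\le C_0^{p+1}p^{p+1-k}$. Hence
\[
|b_{k-1+j,k}|\le(eC_0)^{k+j}j!.
\]
Define $\Gamma_j(z)=\sum_{k\ge1}b_{k-1+j,k}z^k$ for $|z|<1/(2eC_0)$. These functions have the stated properties, and
\[
\bar u_0(\xi,0)=\sum_{k-1+j\le M}b_{k-1+j,k}\,\xi^{j-1}(\xi\lambda)^k.
\]
If $2eC_0\delta\le1$, the numbers $(eC_0)^jj!\,\xi^{j-1}$, $0\le j\le M$, decrease by a factor at least $2$ at each step. Let $g\le M/2$ and $|\xi\lambda|<1/(2eC_0)$. The terms with $j\ge g$ contribute at most $2(eC_0)^gg!\,\xi^{g-1}$. The missing terms with $j<g$ have $k>M/2$, and contribute $O(\xi^{-1}2^{-M/2})$. Since $e^{-c/\xi}\le g!\,(\xi/c)^g$ for every $g$, \eqref{eq:genus} follows.
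\end{proof}

\subsection{A representation of the network}

Let $\F_\ell$ be generated by the parameters of the first $\ell$ layers, and write $Z_j^{(\ell)}$ for the vector $(Z_j^{(\ell)}(x_\alpha))_{\alpha\in A}$. Put
\[
G_0=K_0,\qquad G_\ell=C_b\mathbf 1+\frac{C_W}{n_\ell}\sum_{j=1}^{n_\ell}\sigma(Z_j^{(\ell)})\sigma(Z_j^{(\ell)})^\top.
\]
Given $\F_{\ell-1}$, the vectors $Z_j^{(\ell)}$ are independent with law $\mathcal N(0,G_{\ell-1})$; this is the structure used in \cite{Hanin1,MPT}. In particular $Z_\theta$ is conditionally centered Gaussian, with variance
\[
V_\theta=\sum_{\alpha,\beta,i}\theta_{\alpha i}\theta_{\beta i}\frac{G_{L,\alpha\beta}}{\sqrt{K_{L,\alpha\alpha}K_{L,\beta\beta}}}.
\]
The identity $\E e^{sZ_\theta}=\E e^{s^2V_\theta/2}$ between formal power series gives
\begin{equation}\label{eq:mix}
\kappa_{2k}(Z_\theta)=\frac{(2k)!}{2^kk!}\,\kappa_k(V_\theta).
\end{equation}
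In this subsection the constants may depend on an upper bound for $\|\theta\|$.

\begin{lemma}\label{lem:rep}
Under Condition \ref{cond} there is a chain satisfying (H1)--(H3), with $d,r,B$ independent of $L$ and of the widths, such that $V_\theta=v_\theta+f(X_L)$ on $\{|X_L|<r\}$. Here $f$ is holomorphic on $\D_r$, $f(0)=0$ and $|f|\le1/2$. The maps $\Lambda_\ell$, $S_\ell$ and $f$ do not depend on the hidden widths.
\end{lemma}

\begin{proof}
All the matrices $K_\ell$ with $\ell\ge1$ are invertible. Indeed, if $K_{\ell-1}$ is invertible and $u^\top K_\ell u=0$, then $\sum_\alpha u_\alpha\sigma(h_\alpha)=0$ for a.e.\ $h\in\R^A$. Since $\sigma$ is not a.e.\ constant, this forces $u=0$.

The analyticity comes from the Gaussian density. For a small symmetric matrix $y$, the density of $\mathcal N(0,I+y)$ with respect to $\mathcal N(0,I)$ is
\[
p_y(z)=\det(I+y)^{-1/2}\exp\big(\tfrac12z^\top(I-(I+y)^{-1})z\big).
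\]
It is holomorphic in $y$ and bounded by $2e^{\|z\|^2/8}$ near $y=0$. Write $\E_y$ for integration against $p_y\,d\mathcal N(0,I)$. Let $\varphi$ be a measurable vector function with $|\varphi(z)|\le C(1+\|z\|^2)$. Then $\E_ye^{\eta\cdot\varphi}$ is holomorphic and bounded near $(\eta,y)=(0,0)$, and it equals $1$ for $\eta=0$. Hence
\begin{equation}\label{eq:gauss}
\E_y\varphi\qquad\text{and}\qquad\log\E_ye^{\eta\cdot\varphi}-\eta\cdot\E_y\varphi
\end{equation}
are holomorphic and bounded on a polydisc. The radius and the bound depend only on $C$ and the dimensions.

In each case $w_\ell$ will be an average of $n_\ell$ conditionally independent copies of such a $\varphi$, minus its conditional mean. This gives (H1). The first layer starts from the deterministic state $X_0=0$, so we take $\Lambda_1$ and $S_1$ independent of $y$. The hypotheses survive a decrease of $r$, so it is enough to find $f$ with $f(0)=0$ and $|f|\le C$.

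\emph{Case (A).} Identify symmetric matrices with vectors and set
\[
X_\ell=K_\ell^{-1/2}G_\ell K_\ell^{-1/2}-I,\qquad
\varphi_\ell(z)=K_\ell^{-1/2}\big(C_b\mathbf 1+C_W\sigma(K_{\ell-1}^{1/2}z)\sigma(K_{\ell-1}^{1/2}z)^\top\big)K_\ell^{-1/2}.
\]
Then (H2) holds with $S_\ell(y,w)=\E_y\varphi_\ell-I+w$, and $f$ is linear. Hypothesis (H3) holds because at most $L_0$ maps are composed.

\emph{Case (B).} We use the same coordinates. For all real $s,t$,
\begin{equation}\label{eq:taylor}
\sigma(s)\sigma(t)=st-a(s^3t+st^3)+O(s^6+t^6).
\end{equation}
The sequence $q_\ell=K_{\ell,\alpha\alpha}$ decreases to $0$, because $|\sigma(t)|<|t|$ for $t\neq0$. By \eqref{eq:taylor}, $q_{\ell+1}=q_\ell-6aq_\ell^2+O(q_\ell^3)$. Thus $1/q_{\ell+1}=1/q_\ell+6a+O(q_\ell)$, and
\begin{equation}\label{eq:q}
K_{\ell,\alpha\alpha}=\frac1{6a\ell}+O(\ell^{-3/2}).
\end{equation}

Let $h\sim\mathcal N(0,K_\ell)$, and let $J$ be the diagonal matrix with entries $J_\alpha=\E[\sigma(h_\alpha)h_\alpha]/K_{\ell,\alpha\alpha}$. Each variable $\sigma(h_\alpha)-J_\alpha h_\alpha$ is orthogonal to all the $h_\beta$, so $K_{\ell+1}\succeq JK_\ell J$. Moreover $J_\alpha=1-3aq_\ell+O(q_\ell^2)$, and hence $J_\alpha^2q_\ell/q_{\ell+1}=1+O(\ell^{-2})$. The least eigenvalue of the correlation matrix of $K_\ell$ is therefore multiplied by at least $1-C\ell^{-2}$ at each step. It is always positive, so it stays bounded away from zero, and
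\[
(c/\ell)I\preceq K_\ell\preceq(C/\ell)I.
\]
Consequently $|\varphi_\ell(z)|\le C\|z\|^2$ for all $\ell$. This gives (H1), (H2) and the bound on $f$, uniformly in $L$.

To check (H3), let $\ell\ge1$ and let $y$ be small and complex. Put
\[
e=\ell K_\ell^{1/2}yK_\ell^{1/2},\qquad \widetilde K=K_\ell+e/\ell,\qquad e'=(\ell+1)K_{\ell+1}^{1/2}T_{\ell+1}(y)K_{\ell+1}^{1/2}.
\]
The norms $|e|$ and $|y|$ are uniformly comparable. Integrating \eqref{eq:taylor} with respect to $\E_y$ gives
\[
K_{\ell+1,\alpha\beta}+\frac{e'_{\alpha\beta}}{\ell+1}=\widetilde K_{\alpha\beta}\big(1-3a(\widetilde K_{\alpha\alpha}+\widetilde K_{\beta\beta})\big)+\mathcal R_{\alpha\beta}(y),
\]
where $\mathcal R$ is holomorphic and $O(\ell^{-3})$. We subtract the value at $y=0$, apply the Schwarz lemma to $\mathcal R-\mathcal R(0)$, and use \eqref{eq:q}:
\[
e'_{\alpha\beta}=e_{\alpha\beta}-3a\widetilde K_{\alpha\beta}(e_{\alpha\alpha}+e_{\beta\beta})+O(\ell^{-3/2}|e|).
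\]
Note that $6a\widetilde K_{\alpha\alpha}=(1+6ae_{\alpha\alpha})/\ell+O(\ell^{-3/2})$. If $12a|e|\le1$, it follows that
\[
|e'_{\alpha\alpha}|\le\Big(1-\frac1{2\ell}\Big)|e_{\alpha\alpha}|+\frac{C|e|}{\ell^{3/2}},\qquad
|e'_{\alpha\beta}|\le|e_{\alpha\beta}|+\frac{C_2}\ell\max_{\alpha'}|e_{\alpha'\alpha'}|+\frac{C|e|}{\ell^{3/2}}.
\]
So the norm $\max_{\alpha\ne\beta}|e_{\alpha\beta}|+2C_2\max_\alpha|e_{\alpha\alpha}|$ grows by a factor at most $1+C\ell^{-3/2}$. The product of these factors converges, which proves (H3).

\emph{Case (C).} The diagonal of $K_\ell$ does not depend on $\ell$. Its correlation matrix $\rho_\ell$ satisfies $\rho_{\ell,\alpha\beta}=\mathcal K(\rho_{\ell-1,\alpha\beta})$, where, by the arc-cosine formula \cite{CS},
\[
\mathcal K(\rho)=\rho+a_0\big(\sqrt{1-\rho^2}-\rho\arccos\rho\big),\qquad a_0=\frac{(a_+-a_-)^2}{\pi(a_+^2+a_-^2)}.
\]
By the Hermite expansion of $\sigma$, the Taylor coefficients of $\mathcal K$ are nonnegative and sum to $1$. So $\mathcal K$ maps the complex unit disc into itself.

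We have $\mathcal K(\rho)>\rho$ on $(-1,1)$, and $\mathcal K(\rho)-\rho\sim\frac{a_0}3(2(1-\rho))^{3/2}$ as $\rho\uparrow1$. Hence, for $\alpha\ne\beta$, the sequence $\rho_{\ell,\alpha\beta}$ increases to $1$, and $1-\rho_{\ell,\alpha\beta}\sim s_\ell:=9/(2a_0^2\ell^2)$. Thus $\rho_\ell=(1-s_\ell)\mathbf 1+s_\ell I+o(s_\ell)$, and $\rho_\ell\succeq c\ell^{-2}I$ for all $\ell\ge1$.

Let $\hat\rho_\ell$ be the correlation matrix of $G_\ell$. The coordinates of $X_\ell$ are
\[
y_\alpha=\log\frac{G_{\ell,\alpha\alpha}}{K_{\ell,\alpha\alpha}},\qquad
y_{\alpha\beta}=\frac{1-\hat\rho_{\ell,\alpha\beta}}{1-\rho_{\ell,\alpha\beta}}-1,
\]
with one coordinate for each input and one for each unordered pair of distinct inputs. If some $G_{\ell,\alpha\alpha}$ vanishes, we let $X_\ell$ be a point of norm $1$. The variable $V_\theta$ is a uniformly bounded holomorphic function of these coordinates at $\ell=L$.

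Given $X_{\ell-1}=y$, the standardized preactivations $h$ of layer $\ell$ have covariance $\hat\rho_{\ell-1}$. This matrix is affine in $y$ and equals $\rho_{\ell-1}+O(\ell^{-2}|y|)$. So $h=\rho_{\ell-1}^{1/2}z$, where $z$ has covariance $I+O(|y|)$, and \eqref{eq:gauss} applies. Let $\varphi_\ell$ have the components
\[
C_W\sigma(h_\alpha)^2,\qquad\ell\,C_W\big(\sigma(h_\alpha)^2-\sigma(h_\beta)^2\big),\qquad\ell^2C_W\big(\sigma(h_\alpha)-\sigma(h_\beta)\big)^2.
\]
They are bounded by $C\|z\|^2$, because $|h_\alpha|\le\|z\|$ and $|h_\alpha-h_\beta|\le C\|z\|/\ell$. Denote their averages over the layer by $m_\alpha$, $m'_{\alpha\beta}$ and $m''_{\alpha\beta}$. The conditional means are $1$, $0$ and $2\ell^2(1-\mathcal K(\hat\rho_{\ell-1,\alpha\beta}))$. By homogeneity of $\sigma$, the new value of $y_\alpha$ is $y_\alpha+\log m_\alpha$, and
\[
\ell^2(1-\hat\rho_{\ell,\alpha\beta})=\frac1{2\sqrt{m_\alpha m_\beta}}\Big(m''_{\alpha\beta}-\frac{(m'_{\alpha\beta})^2}{(\sqrt{m_\alpha}+\sqrt{m_\beta})^2}\Big).
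\]
Since $\ell^2(1-\rho_{\ell,\alpha\beta})\ge c$, this gives (H2) uniformly in $\ell$. Here we append zero coordinates to $X_\ell$ so that it has the dimension of $w_\ell$.

For $\ell\ge2$, the map $T_\ell$ fixes each $y_\alpha$ and applies $\mathcal K$ to each correlation. The pseudo-hyperbolic distance between $\rho_{\ell,\alpha\beta}$ and the complex correlation with coordinate $y_{\alpha\beta}$ is
\[
\frac{|y_{\alpha\beta}|}{|1+\rho_{\ell,\alpha\beta}+\rho_{\ell,\alpha\beta}\,y_{\alpha\beta}|}.
\]
As $c\le1+\rho_{\ell,\alpha\beta}\le2$, this is comparable to $|y_{\alpha\beta}|$ when either quantity is small. By the Schwarz--Pick lemma it does not increase under $\mathcal K$. This proves (H3).
\end{proof}

To control the contribution of $E^c$ we need some moment estimates.

\begin{lemma}\label{lem:mom}
Under Condition \ref{cond}, $\|V_\theta\|_{L^p}\le C$ for all integers $1\le p\le1/(8\xi)$. In case (A) with bounded $\sigma$, and in case (B) with equal widths, $\E e^{cV_\theta/\xi}\le e^{C/\xi}$ for every $\xi$.
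\end{lemma}

\begin{proof}
We have $0\le V_\theta\le\|\theta\|^2\sum_\alpha G_{L,\alpha\alpha}/K_{L,\alpha\alpha}$. By the inequalities of Minkowski and H\"older it suffices to consider one input. We may then write $Z_j^{(\ell)}=\sqrt{G_{\ell-1}}\,\zeta_{\ell j}$, with independent standard Normal variables $\zeta_{\ell j}$. Let $U_\ell=n_\ell^{-1}\sum_j\zeta_{\ell j}^2$. Then $\E U_\ell^p=\prod_{i<p}(1+2i/n_\ell)\le e^{p^2/n_\ell}$.

In case (A), the moment bound follows from $G_\ell\le C(1+G_{\ell-1}U_\ell)$. If $\sigma$ is bounded, so is $V_\theta$.

In case (C), $G_L/K_L$ is the product of the independent variables $\widetilde U_\ell=C_Wn_\ell^{-1}\sum_j\sigma(\zeta_{\ell j})^2$, which have mean $1$. Since $C_W\sigma(t)^2\le2t^2$, we have $\E\widetilde U_\ell^p\le\E e^{p(\widetilde U_\ell-1)}\le e^{Cp^2/n_\ell}$ for $p\le n_\ell/8$. The moment bound follows.

In case (B) there is $a_1>0$ such that $\sigma(t)^2\le\phi(t^2)$, where $\phi(s)=s/(1+a_1s)$. Concavity gives $G_\ell\le\phi(G_{\ell-1}U_\ell)$, that is, $1/G_\ell\ge1/(G_{\ell-1}U_\ell)+a_1$. We iterate this and compare harmonic and arithmetic means:
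\begin{equation}\label{eq:amhm}
G_\ell\le\frac1{a_1\ell^2}\sum_{j=1}^\ell\prod_{i=j+1}^\ell U_i.
\end{equation}
Hence $\|G_L\|_{L^p}\le e^{p\xi}/(a_1L)$, and we conclude by \eqref{eq:q}.

Finally, let the widths equal $n$ in case (B), and put $\lambda=a_1n/8$. Note that $G_\ell\le1/a_1$ for $\ell\ge1$, and that $\E e^{t(U_\ell-1)}\le e^{2t^2/n}$ for $0\le t\le n/4$. Bounding $\phi$ by its tangent at $s\in[0,1/a_1]$, we get
\[
\E[e^{\lambda G_{\ell+1}}\mid G_\ell=s]\le e^{\lambda\phi(s)+2\lambda^2s^2/n}\le e^{\lambda(s-a_1s^2/4)}.
\]
On this range the right side is a concave function of $e^{\lambda s}$. By Jensen's inequality, $\mu_\ell=\lambda^{-1}\log\E e^{\lambda G_\ell}$ satisfies $\mu_{\ell+1}\le\mu_\ell-a_1\mu_\ell^2/4$. Thus $\mu_L\le4/(a_1L)$, which means $\E e^{a_1nG_L/8}\le e^{n/(2L)}$. By \eqref{eq:q} this is the required bound.
\end{proof}

\subsection{Proof of Theorem \ref{th:cum}}

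Let $\xi\le c$, and apply Proposition \ref{prop} to the chain of Lemma \ref{lem:rep}. Put $Y=V_\theta-v_\theta$, $k_0=\lfloor1/(16\xi)\rfloor$, and
\[
\mathcal M(\lambda)=\E[e^{\lambda Y};E]+\sum_{j=0}^{k_0}\frac{\lambda^j}{j!}\E[Y^j;E^c].
\]
The derivatives of $\mathcal M$ at $0$ of order at most $k_0$ are the moments of $Y$. So those of $\log\mathcal M$ are its cumulants.

By the Cauchy--Schwarz inequality and Lemma \ref{lem:mom}, the sum is bounded by $P(E^c)^{1/2}e^{C|\lambda|}$. By \eqref{eq:genus} with $g=1$, we have $|\Psi(\lambda)|\le C(1+|\lambda|)$. For a small enough $c'$ it follows that
\[
\log\mathcal M(\lambda)=\Psi(\lambda)+O(e^{-c'/\xi})\qquad(|\lambda|\le c'/\xi).
\]
Therefore \eqref{eq:genus} also holds for $\log\mathcal M$ on this disc. Cauchy's estimate gives, for $k\le k_0$ and $g\le c/\xi$,
\[
\Big|\frac{\kappa_k(Y)}{k!}-\sum_{j<g}\frac{\Gamma_j^{(k)}(0)}{k!}\,\xi^{k-1+j}\Big|\le C^{k+g}g!\,\xi^{k-1+g}.
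\]
By \eqref{eq:mix} this is \eqref{eq:expansion}, with $c_{1,0}=v_\theta$ and $c_{k,j}=(2k-1)!!\,\Gamma_j^{(k)}(0)$ otherwise. The case $g=0$ is \eqref{eq:cum}.

In the two special cases we have $\E e^{cV_\theta/\xi}\le e^{C/\xi}$. If $\xi$ is small we can take $k_0=\infty$ above. Indeed, by the inequalities of Cauchy--Schwarz and Jensen, the sum is again at most $P(E^c)^{1/2}e^{C|\lambda|}$ for $|\lambda|\le c'/\xi$.

If instead $\xi$ is bounded below, then $\E e^{cV_\theta/\xi}-1\le C/\xi$. By convexity, $|\E e^{\lambda V_\theta}-1|\le C|\lambda|\le1/2$ for $|\lambda|\le c'/\xi$, with $c'$ small. The logarithm is $O(1/\xi)$ on this disc, and Cauchy's estimate gives \eqref{eq:cum} for all $k\ge2$.\qed

\subsection{Proof of Theorem \ref{th:tail}}

On $E$ we have $1/2\le V_\theta\le3/2$. For complex $|s|\le c/\sqrt\xi$ we can write $\E[e^{sZ_\theta};E]=e^{\psi(s)}$, with $\psi(s)=s^2/2+\Psi(s^2/2)$. By \eqref{eq:genus} with $g=2$,
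\begin{equation}\label{eq:psi}
\psi(s)=\xi^{-1}\psi_0(s\sqrt\xi)+\psi_1(s\sqrt\xi)+O(\xi),
\end{equation}
where
\[
\psi_0(z)=z^2/2+\Gamma_0(z^2/2)=z^2/2+O(|z|^4),\qquad\psi_1(z)=\Gamma_1(z^2/2)=O(|z|^2).
\]
On a disc of fixed radius, the equation $\psi_0'(z)=\omega$ has an odd holomorphic solution $z=\omega+O(|\omega|^3)$.

By right continuity we may assume $x>0$. Let $\omega=x\sqrt\xi$ be small, and put $s=z/\sqrt\xi$. Then $s$ is comparable to $x$, and $\psi_0''(z)\in[1/2,2]$. Laplace inversion for the conditional Gaussian law gives
\[
P(\{Z_\theta>x\}\cap E)=\frac{e^{\psi(s)-sx}}{2\pi}\int_\R\frac{\chi(t)}{s+it}\,dt,\qquad
\chi(t)=e^{-\psi(s)-itx}\,\E[e^{(s+it)^2V_\theta/2};E].
\]
Since $V_\theta\ge1/2$ on $E$, we have $|\chi(t)|\le e^{-t^2/4}$.

For $|t|\le c/\sqrt\xi$ we expand \eqref{eq:psi} around $s$. The functions $\psi_0'''$ and $\psi_1'$ vanish at $0$, and the remainder in \eqref{eq:psi} has derivative $O(\xi^{3/2})$. Hence
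\[
\psi(s+it)-\psi(s)-itx=-\psi_0''(z)t^2/2+O\big(\xi(1+s)|t|(1+|t|)^3\big).
\]
Since $|e^u-e^{u'}|\le|u-u'|\max\{|e^u|,|e^{u'}|\}$, we get
\[
|\chi(t)-e^{-\psi_0''(z)t^2/2}|\le C\xi(1+s)|t|(1+|t|)^3e^{-t^2/4}.
\]
For $|t|>c/\sqrt\xi$ this inequality is trivial. We divide by $|s+it|\ge(s+|t|)/2$ and integrate:
\[
\frac1{2\pi}\int_\R\frac{\chi(t)}{s+it}\,dt=\Upsilon(u)+O(\xi),\qquad u=s\sqrt{\psi_0''(z)},\quad\Upsilon(u)=e^{u^2/2}(1-\Phi(u)).
\]

The function $\Upsilon(u)$ is comparable to $1/(1+u)$. The derivative of $\log(u\Upsilon(u))$ with respect to $\log u$ is $O(1/(1+u^2))$. As $u/x=1+O(\xi x^2)$, it follows that $\Upsilon(u)=(x/u)\Upsilon(x)(1+O(\xi))$. This proves \eqref{eq:tail} for $P(\{Z_\theta>x\}\cap E)$, with
\[
Q(\omega)=\psi_0(z)-z\omega+\frac{\omega^2}2,\qquad R(\omega)=\psi_1(z)+\log\frac{\omega}{z\sqrt{\psi_0''(z)}}.
\]
These functions have the stated properties. Finally, the probability just computed is at least $ce^{-x^2}$. If $x\sqrt\xi$ is small enough, $P(E^c)\le e^{-c/\xi}$ is at most $C\xi$ times this quantity, and it is absorbed in the error term.\qed

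\section{Critical networks with a single input}\label{sec:one}

In this section we prove Theorem \ref{th:const}. We keep the notation of the proof of Lemma \ref{lem:mom}.

\subsection{The limit law}

It is enough to show that $G_L/K_L$ converges in law to $\mathcal V_t$.

In case (C), with probability tending to $1$ we have $|\widetilde U_\ell-1|\le n^{-2/5}$ for all $\ell\le L$. On this event
\[
\log(G_L/K_L)=\sum_\ell(\widetilde U_\ell-1)-\tfrac12\sum_\ell(\widetilde U_\ell-1)^2+o(1).
\]
The central limit theorem and the law of large numbers give the claim.

In case (B), the independent variables $-\log U_\ell$ have mean $1/n+O(n^{-2})$, variance $2/n+O(n^{-2})$ and fourth moment $O(n^{-2})$. By Donsker's theorem, the process
\[
s\mapsto-\sum_{L-\lfloor Ls\rfloor<\ell\le L}\log U_\ell,\qquad0\le s\le1,
\]
converges in law to $\sqrt2\,\mathcal B_{ts}+ts$. In particular, with probability close to $1$, all products of consecutive $U_\ell$ lie in $[1/H,H]$ for a large constant $H$. On this event \eqref{eq:amhm} gives $G_\ell\le H/(a_1\ell)$.

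With probability tending to $1$, the empirical moments of order $2$, $4$ and $6$ of $(\zeta_{\ell j})_j$ are within $n^{-1/4}$ of $1$, $3$ and $15$ in every layer. On the intersection of the two events, \eqref{eq:taylor} yields, for $\ell>\ell_0=\ell_0(H)$,
\[
\frac1{G_\ell}=\frac1{G_{\ell-1}U_\ell}+6a+O(n^{-1/4}+H/\ell).
\]
Moreover $G_{\ell_0}\to K_{\ell_0}>0$ in probability. We solve this linear recursion and use \eqref{eq:q}. Since $H$ is arbitrary,
\[
\frac{K_L}{G_L}=\frac1L\sum_{j=1}^L\prod_{i=j+1}^LU_i^{-1}+o(1)\quad\text{in probability}.
\]
The right side converges in law to $1/\mathcal V_t$.

\subsection{The leading coefficients}

Fix $k$ and a small $t>0$, and let $L\to\infty$ with $n=\lfloor L/t\rfloor$. By Lemma \ref{lem:mom}, the first $k$ moments of $G_L/K_L$ converge to those of $\mathcal V_t$. The coefficient $c_k(L)$ does not depend on $n$, and \eqref{eq:expansion} is uniform in $L$. With \eqref{eq:mix} we get, for a constant $C_k$,
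\[
\limsup_{L\to\infty}\Big|\frac{c_k(L)}{(2k-1)!!}-\frac{\kappa_k(\mathcal V_t)}{t^{k-1}}\Big|\le C_kt.
\]
As $t$ is arbitrarily small, $c_k(L)/(2k-1)!!$ has a limit $\gamma_k$, and
\begin{equation}\label{eq:small}
\kappa_k(\mathcal V_t)=\gamma_kt^{k-1}+O_k(t^k)\quad(t\to0),\qquad\gamma_1=1.
\end{equation}

In case (C), $\E\mathcal V_t^k=e^{b_\sigma t\binom k2}$. This is the sum, over all graphs on $k$ labelled vertices, of $e^{b_\sigma t}-1$ raised to the number of edges. The cumulant is the same sum over connected graphs. The trees give the leading term, so $\gamma_k=k^{k-2}b_\sigma^{k-1}$ by Cayley's formula.

In case (B) we use the usual time reversal for exponential functionals of Brownian motion, see \cite{MY}. For fixed $t$, the integral $t/\mathcal V_t$ has the law of $Y_t$, where
\[
dY=(1+2Y)\,dt+\sqrt2\,Y\,d\mathcal B,\qquad Y_0=0.
\]
By Jensen's inequality, the moments $m_k(t)=\E Y_t^{-k}$ are locally bounded for $t>0$. It\^o's formula gives $m_k'=-km_{k+1}+k(k-1)m_k$. Hence the formal series $\Xi(\lambda,t)=\sum_{k\ge1}\kappa_k(1/Y_t)\lambda^k/k!$ satisfies
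\[
\partial_t\Xi=(\lambda^2-\lambda)\big(\partial_\lambda^2\Xi+(\partial_\lambda\Xi)^2\big).
\]
By \eqref{eq:small}, $\Xi=\Theta(\lambda)/t+O(1)$ coefficientwise as $t\to0$, where $\Theta(\lambda)=\sum_k\gamma_k\lambda^k/k!$. We integrate the equation over $[t,2t]$, multiply by $t$, and let $t\to0$. This gives
\[
\Theta=\lambda(1-\lambda)\,(\Theta')^2.
\]
Given $\gamma_1=1$, this equation determines the coefficients recursively. Its solution is
\[
\Theta(\lambda)=\big(\arcsin\sqrt\lambda\big)^2=\sum_{k\ge1}\frac{2^{2k-1}}{k^2\binom{2k}k}\,\lambda^k.
\]
Therefore $(2k-1)!!\,\gamma_k=2^{k-1}((k-1)!)^2$, and Theorem \ref{th:const} is proved.\qed

\begin{remark}
In case (B) we get $\gamma_2=2/3$, in agreement with \cite{RYH,Hanin2}, and $\gamma_3=16/15$. A different value, $28/15$, is reported for the latter constant in at least one version of \cite{Hanin2}, so we add a second computation. Put $I_j=\int_0^1\mathcal B_s^j\,ds$. By Brownian scaling, $\mathcal V_t$ has the law of
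\[
1-\sqrt{2t}\,I_1+2t\,(I_1^2-I_2/2)-t/2+O(t^{3/2}).
\]
The joint cumulants $\kappa(I_1,I_1,I_1^2)$ and $\kappa(I_1,I_1,I_2/2)$ equal $2/9$ and $\int_0^1(s-s^2/2)^2ds=2/15$. Hence $\kappa_3(\mathcal V_t)\sim3(2t)^2(2/9-2/15)=16t^2/15$.
\end{remark}

\end{document}
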